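# Learning a Single Neuron with Bias Using SGD: A Critical Step Size and Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardi, Yehudai and Shamir showed that gradient descent on the population loss learns a ReLU neuron with a bias term when it starts below the loss of the zero predictor. They left stochastic gradient descent (SGD) open. We determine how far this guarantee extends to SGD, for standard Gaussian inputs in $\mathbb R^d$ and a noiseless target that is active with probability $p$.

There is a critical step size, equal to $p/d$ per sample up to logarithmic factors. Above it, gradient noise silences the neuron before it learns the target's direction. For $p=1/d$ and step size $1/(3d)$, SGD needs $\exp(\Omega(d^{1/5}))$ iterations from a point where gradient descent needs $\tilde O(d^2)$. We deduce that the best constant or non-increasing step sizes need $\tilde\Theta(d/p^2)$ samples, the best linear warm-up needs $\tilde\Theta(d/p^{3/2})$, and the best schedule overall needs $\tilde\Theta(d/p)$. The lower bounds hold for every mini-batch size, within the usual stable range of step sizes.

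## 1 Introduction

A bias term changes the problem of learning a single ReLU neuron considerably. Vardi, Yehudai and Shamir [17] showed that it creates a flat cone of bad critical points, and that gradient methods may end up there. They also showed how to avoid the cone: under boundedness and anti-concentration assumptions, gradient descent converges linearly from any point whose loss is smaller than that of the zero predictor. Their analysis uses exact gradients. They expected it to extend to SGD, and left this for future work.

In this work we ask what such an extension must cost. The input is $x=(\tilde x,1)$ with $\tilde x\sim\mathcal N(0,I_d)$. The label is $y=\sigma(v^\top x)$, where $\sigma(z)=\max\{0,z\}$ and
$$v=(\tilde v,-\theta),\qquad \|\tilde v\|=1,\qquad \theta\ge 2 .$$
The learned neuron has parameters $w=(\tilde w,b)$, and the objective is
$$F(w)=\tfrac12\,\mathbb E\big[(\sigma(w^\top x)-y)^2\big].$$
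The key parameter is $p=\Pr[y>0]$. We count the samples needed to reach loss $F(0)/2$. Since $F(0)=\Theta(p/\theta^2)$, our bounds can also be read with the required accuracy in place of $p$.

We prove the following results.

- **Failure above a critical step size (Section 3.1).** If the ratio of step size to batch size exceeds $p/d$ by a polylogarithmic factor, SGD needs super-polynomially many samples. If it exceeds $p/d$ by a power of $d$, SGD needs $\exp(d^{\Omega(1)})$ samples. A small initialization, a positive initial bias, and an initial loss below $F(0)$ all fail to prevent this.

- **Sample complexity lower bounds (Section 3.2).** If the step size at time $t$ grows no faster than $t^j$, SGD needs $\tilde\Omega(d/p^{1+1/(j+1)})$ samples. In particular, no extension of [17] to mini-batch SGD with a fixed stable step size can beat $d/p^2$ by more than logarithmic factors.

- **Matching upper bounds (Section 4).** SGD converges linearly under an explicit condition on the growth of the step sizes. Hence the critical step size and all the sample complexity bounds are tight up to logarithmic factors.

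## Related work

Gradient descent and SGD for a neuron without bias were analyzed in [16, 12, 20, 8], among others. The closest work to ours is [17]. Its negative results come from an unlucky initialization, and apply to exact gradients. Ours come from sampling noise, and apply at initializations from which exact gradient descent succeeds. There is no contradiction with the positive results of [17], whose step sizes are far below our threshold.

Awasthi, Tang and Vijayaraghavan [3] extended [17] to the agnostic setting and to finite samples, for targets whose bias is bounded by a constant. Guo and Vijayaraghavan [10] handled arbitrary bias with a different algorithm. They also proved a correlational query lower bound, which relies on adversarial labels. Wu et al. [19] separated SGD from the GLMtron algorithm of [11], for bias-free neurons on a discrete distribution. Ben Arous, Gheissari and Jagannath [4] determined the sample complexity of spherical online SGD in terms of the information exponent. Their link function is fixed and no bias is trained.

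It is known that training can drive a bias negative and deactivate a neuron. This was studied through mean dynamics in [6], under label noise in [5], and through a random walk model of SGD noise in [7]. These works do not give sample complexity bounds for a realizable problem.

Warm-up [9] is usually explained by high curvature early in training [13]. Liu et al. [15] and Alimisis, Islamov and Lucchi [1] proved its benefit under generalized smoothness assumptions, and [15] gives a worst-case lower bound for gradient descent with non-increasing steps. Our mechanism is different, since exact gradient descent needs no warm-up here. We are not aware of earlier tight bounds on how the step size or the sample complexity of SGD depends on the bias.

Our proofs borrow three ideas. The union bound in Lemma B.1 is a sample compression argument in the style of Littlestone and Warmuth [14]. The convex surrogate in Appendix C is the matching loss of [2], whose gradient is the GLMtron update [11]. Tracking $\|w-v\|$ through a region where both neurons are active follows [20, 8, 17].

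## 2 Preliminaries

**Notations.** The symbols $C,c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(d/p)$. We assume $d\ge3$ and write $s_+=\max\{s,0\}$. The standard Gaussian density is $\varphi$ and its upper tail is $Q$, so $p=Q(\theta)$.

For $w=(\tilde w,b)$ let $u(w)=\tilde w/\|\tilde w\|$, with $u(w)$ a fixed unit vector when $\tilde w=0$. Let $\rho(w)=u(w)^\top\tilde v$.

**Gradient methods.** At each iteration $t=1,\dots,T$, SGD with batch size $B$ draws $B$ fresh samples and sets
$$w_t=w_{t-1}-\frac{\eta_t}{B}\sum_{i=1}^B\big(\sigma(w_{t-1}^\top x_{t,i})-y_{t,i}\big)\,\mathbb 1(w_{t-1}^\top x_{t,i}>0)\,x_{t,i}. \tag{1}$$
Gradient descent replaces the average by its expectation $\nabla F(w_{t-1})$. Throughout, $n\ge\max\{1,BT\}$ is any upper bound on the number of samples, and
$$L=\log(nd/p),\qquad S_t=\eta_1+\dots+\eta_t .$$

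## 3 Negative results

Both results in this section use the following assumption.

**Assumption 3.1.**

1. The direction $\tilde v$ is uniform on the unit sphere. The direction, the initialization $w_0$ and the inputs are independent.
2. The initialization satisfies $\|w_0\|\le2\theta$.
3. The step sizes are deterministic and satisfy $0<\eta_t\le B/(B+2d)$.

The initialization and the step sizes may depend on $\theta$. Item 2 even allows a unit weight vector together with the correct bias. Up to a constant factor, item 3 is the range in which SGD is stable for linear regression on the same inputs. If the law of $w_0$ is invariant under rotations of $\tilde w_0$, the results hold for every fixed $\tilde v$ by symmetry.

### 3.1 Step sizes above the critical value

**Theorem 3.2.** *Under Assumption 3.1, suppose that $\eta_t\ge\eta$ for all $t_0<t\le T$, where $\eta>0$ and $t_0\ge0$. Then with probability at least*
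$$1-\frac{CL^5}{d}\Big(1+pB\Big(t_0+\frac1\eta\Big)\Big),$$
*every $t\le T$ satisfies $|\rho(w_t)|\le1/L$, and hence $F(w_t)\ge(1-p-L^{-2})F(0)>F(0)/2$.*

For a constant step size $\eta$ we may take $t_0=0$. Reaching loss $F(0)/2$ with probability $1/2$ then requires
$$BT\ \ge\ \frac pd\,\exp\Big(c\,\min\Big\{d,\ \frac{\eta/B}{p/d}\Big\}^{1/5}\Big).$$
For example, let $B=1$ and $\eta=1/(3d)$. For $p=1/d$ the bound is $\exp(\Omega(d^{1/5}))$. It is super-polynomial already for $p=\log^{-6}d$, which corresponds to a bias of order $\sqrt{\log\log d}$.

The proof is in Appendix B.1, and we describe its idea here. Call a sample a *hit* if both the target and the current neuron are active on it. Only hits pass non-zero labels to the algorithm. A compression argument shows that $\tilde\Omega(d)$ hits are needed before $\tilde w$ can correlate with $\tilde v$.

We then bound the number of hits by tracking
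$$\Phi(w)=\frac{\|\tilde w\|}{2Z}-b,\qquad Z=1+4\sqrt L .$$
An active sample with label zero lowers the bias and raises $\Phi$. A hit tends to raise the bias, but it also adds to $\tilde w$ a long vector that is almost orthogonal to $\tilde w$. If $\tilde w$ is short, the resulting growth of $\|\tilde w\|$ dominates, so the hit raises $\Phi$ as well. If $\tilde w$ is long, the much more frequent zero labels dominate. Above the critical step size these two cases cover every length of $\tilde w$.

Thus $\Phi$ drifts upward as long as the neuron keeps firing. Since $\Phi$ is bounded, the neuron must fall silent, and it sees only $\tilde O(1+pB/\eta)$ hits before it does.

**Remark 3.3 (Bounded inputs).** Conditioning the inputs on $\|\tilde x\|^2\le2d$ changes the law of the sample by at most $ne^{-cd}$ in total variation. This is at most $1/d$ whenever Theorem 3.2 is non-trivial. Hence the bound on $\rho(w_t)$ also holds for a bounded distribution of the kind assumed in [17, Section 5].

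### 3.2 Constant step sizes and polynomial warm-up

We say that a schedule has *degree $j\ge0$* if $\eta_t/t^j$ is non-increasing. Degree $0$ means non-increasing step sizes. Degree $1$ includes a linear warm-up of any length and height, followed by any decay.

**Theorem 3.4.** *Let $\ell=\log(d/p)$ and suppose that $d\ge\ell^6$. Under Assumption 3.1, if the schedule has degree $j$ and*
$$BT\le \frac{d}{\ell^7\,p^{1+1/(j+1)}},$$
*then with probability at least $1-C/\ell$ we have $F(w_t)>F(0)/2$ for all $t\le T$.*

The proof is in Appendix B.2. By Theorem 3.2, an initial period of large steps achieves nothing. After that period the component $\tilde v^\top\tilde w_t$ must still reach a constant, and its drift is at most $p\eta_t$ while it is positive. The remaining step sizes must therefore sum to $\Omega(1/p)$, and the degree limits how quickly they can do so.

## 4 Convergence for slowly growing step sizes

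In this section $\tilde v$ is any fixed unit vector. We initialize at the best constant predictor,
$$w_0=(0,\mathbb E y).$$
This point has $F(w_0)=F(0)-\frac12(\mathbb Ey)^2$, so it is better than trivial in the sense of [17]. It is also covered by our lower bounds. We first record that exact gradient descent has no difficulty from this point.

**Proposition 4.1.** *If $\eta_t\le1/(4\theta)$ for all $t$, then the gradient descent iterates $\bar w_t$ started at $w_0$ satisfy*
$$\|\bar w_t-v\|\le \exp(-cpS_t/\theta^4)\,\|w_0-v\| .$$

For $p=1/d$ and $\eta_t=1/(3d)$, gradient descent therefore reaches loss $F(0)/2$ in $\tilde O(d^2)$ iterations. SGD with $B=1$ needs $\exp(\Omega(d^{1/5}))$. The next theorem gives a condition under which SGD keeps up with gradient descent.

**Theorem 4.2.** *There is an absolute constant $C_*$ such that the following holds. Let $d\ge C_*L$ and $\lambda=L^{-C_*}$, and suppose that for all $t\le T$,*
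$$\eta_t\le\lambda\cdot\min\Big\{1,\ \frac Bd,\ \frac{pB}{d}(1+S_t)\Big\}. \tag{2}$$
*Then with probability at least $1-C/L$, SGD started at $w_0$ satisfies*
$$\|w_T-v\|^2\le L^{C}\exp(-cpS_T/\theta^4).$$

Both statements are proved in Appendix C. The main step is to show that gradient descent activates every positively labeled input with a margin of about $p(1+S_t)$. Condition (2) keeps the accumulated noise below this margin. SGD then misses no positive sample, so it coincides with SGD on a convex loss until it is close to $v$.

**Corollary 4.3.** *Let $d\ge\log^6(d/p)$ be sufficiently large, let $B\le d$, and let $0\le j\le\log(d/p)$. Consider all initializations and all schedules of degree $j$ allowed by Assumption 3.1. The least number of samples with which SGD reaches loss $F(0)/2$ with probability $1/2$ is*
$$\tilde\Theta\big(d/p^{1+1/(j+1)}\big).$$
*Without a restriction on the degree, it is $\tilde\Theta(d/p)$.*

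The upper bound for $j=0$ uses a constant step size with $\eta/B=\tilde\Theta(p/d)$. Thus the threshold in Theorem 3.2 is also tight up to logarithmic factors.

## 5 Discussion

For a neuron with bias, an initial loss below $F(0)$ protects gradient descent, but it does not protect SGD above a critical step size. A fixed step size must stay below this value throughout training, which costs a factor of $1/p$ in samples. A linear warm-up reduces this factor to $1/\sqrt p$, and a warm-up of logarithmic degree removes it.

We have not optimized the logarithmic factors, and we do not claim that the exponent $1/5$ is tight. Our results concern plain SGD with fresh Gaussian samples and stable step sizes. It would be interesting to know whether momentum, adaptive methods or sample reuse avoid the threshold, and whether wider networks have a similar one.

# Appendices

## A Auxiliary Results

Recall that $Z=1+4\sqrt L$, and let $\iota=e^{-3L}$. Note that $L>4$ and $(1+\iota)^T\le2$. For a point $w$ and a fresh sample, write
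$$\xi=\tilde v^\top\tilde x,\qquad f=\sigma(w^\top x),\qquad r=(y-f)\,\mathbb 1(f>0),$$
$$q=\Pr[f>0],\qquad R(w)=\mathbb E r^2 .$$
Thus $\nabla F(w)=-\mathbb E[rx]$. Let $\mathcal F_t$ be generated by $\tilde v$, $w_0$ and the first $t$ batches.

We use two standard Gaussian estimates, for $s\ge0$:
$$Q(s+\delta)\le e^{-s\delta-\delta^2/2}\,Q(s)\qquad\text{for }\delta\ge0, \tag{3}$$
$$c\,Q(s)\le Q(s+\delta)\le C\,Q(s)\qquad\text{for }|\delta|\le 3/(1+s). \tag{4}$$
The first follows by shifting the density. The second follows from $\varphi(s)\le(1+|s|)Q(s)$, which holds for all real $s$. Together they give
$$\theta^2\le2\log(1/p),\qquad cp/\theta\le\mathbb Ey\le p/\theta,\qquad cp/\theta^2\le F(0)\le p/\theta^2 .$$

We also use a maximal inequality. Suppose that $U_t\ge0$ is adapted and $\mathbb E[U_t\mid\mathcal F_{t-1}]\le(1+\iota)U_{t-1}+\beta_t$ with $\beta_t\ge0$. Stopping $(1+\iota)^{-t}U_t$ when $U_t$ first reaches $s$ gives
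$$\Pr\Big[\max_{t\le T}U_t\ge s\Big]\le\frac2s\Big(\mathbb EU_0+\sum_{t\le T}\mathbb E\beta_t\Big). \tag{5}$$

**Lemma A.1.** *Every $w$ satisfies the following, where $\alpha=\tilde v^\top\tilde w$:*

*(a) $F(w)\ge(1-p-\rho(w)^2)\,F(0)$.*

*(b) $F(w)\ge(\frac34-C\alpha_+)\,F(0)$.*

*Proof.* (a) The prediction $f$ is a function of $z=u(w)^\top\tilde x$. Hence
$$2F(w)\ge\mathbb Ey^2-(\mathbb Ey)^2-\operatorname{Var}(\mathbb E[y\mid z]).$$
By Cauchy–Schwarz, $(\mathbb Ey)^2\le p\,\mathbb Ey^2$. Conditioning on $z$ multiplies the $k$-th Hermite coefficient of $y$ by $\rho^k$, so the variance is at most $\rho^2\,\mathbb Ey^2$.

(b) Let $\delta=2/\theta$ and $f_\delta(\tilde x)=f(\tilde x-\delta\tilde v)$. Then $f\le f_\delta+\delta\alpha_+$. Shifting the Gaussian density gives
$$\mathbb E[f_\delta^2\,\mathbb 1(\xi>\theta)]\le e^{-\theta\delta+\delta^2/2}\,\mathbb Ef^2\le\tfrac14\mathbb Ef^2 .$$
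Therefore
$$F(0)-F(w)=\mathbb E[yf]-\tfrac12\mathbb Ef^2\le\tfrac12\sqrt{\mathbb Ey^2\,\mathbb Ef^2}-\tfrac12\mathbb Ef^2+\delta\alpha_+\mathbb Ey .$$
The first two terms on the right sum to at most $\frac18\mathbb Ey^2=\frac14F(0)$. The last is at most $C\alpha_+F(0)$. ∎

**Lemma A.2.** *Let $\Delta\in\mathbb R^{d+1}$, and let $\hat x$ be the projection of $\tilde x$ on a two-dimensional subspace containing $\tilde\Delta$. Let $\psi$ be a function of $\hat x$ with $|\psi|\le|\Delta^\top x|$. If $d\ge CL$, then*
$$\mathbb E[\psi^2\|\hat x\|^2]\le CL\,\mathbb E\psi^2+\iota\|\Delta\|^2,\qquad \mathbb E[\psi^2\|x\|^2]\le2d\,\mathbb E\psi^2+\iota\|\Delta\|^2 .$$

*Proof.* For the first bound, split according to whether $\|\hat x\|^2\le CL$. On the complement, use $\psi^2\le\|\Delta\|^2(1+\|\hat x\|^2)$ and the fact that $\|\hat x\|^2$ is exponential with mean $2$. The second bound follows from $\mathbb E[\psi^2\|x\|^2]=(d-1)\mathbb E\psi^2+\mathbb E[\psi^2\|\hat x\|^2]$. ∎

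**Lemma A.3.** *We have $\langle\nabla F(w),w-v\rangle\ge R(w)\ge\|\nabla F(w)\|^2$. If $d\ge CL$ and $\eta_t\le B/(B+2d)$, then*
$$\mathbb E\big[\|w_t-v\|^2\mid\mathcal F_{t-1}\big]\le(1+\eta_t\iota)\|w_{t-1}-v\|^2-\eta_tR(w_{t-1}). \tag{6}$$
*If also $\|w_0\|\le2\theta$, then with $K=3\theta\sqrt d$,*
$$\mathbb E\|w_t-v\|^2\le C\theta^2,\qquad\sum_{t\le T}\eta_t\,\mathbb ER(w_{t-1})\le C\theta^2,\qquad\Pr\Big[\max_{t\le T}\|w_t\|>K\Big]\le\frac Cd. \tag{7}$$

*Proof.* The first inequality follows from $(\sigma(s)-\sigma(s'))(s-s')\ge(\sigma(s)-\sigma(s'))^2$. The second follows from Cauchy–Schwarz and $\mathbb E[xx^\top]=I$.

Write $\Delta=w_{t-1}-v$ and $R=R(w_{t-1})$. By Lemma A.2 with $\psi=r$, the left side of (6) is at most
$$\|\Delta\|^2-2\eta_tR+\eta_t^2R+\frac{\eta_t^2}B\big(2dR+\iota\|\Delta\|^2\big).$$
Since $\eta_t(1+2d/B)\le1$, this gives (6). As $\|w_0-v\|\le4\theta$, the bounds in (7) follow by iterating (6), summing it, and applying (5), respectively. ∎

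**Lemma A.4.** *Let $r_0=1/(4\theta^2)$, and let $\nu=cp/\theta^4$ for a sufficiently small $c$. Then $R(w)\ge2\nu\|w-v\|^2$ in each of the following cases:*

*(i) $w^\top x>0$ whenever $y>0$.*

*(ii) $\|w-v\|\le r_0$.*

*Proof.* Write $(w-v)^\top x=\Delta_1\xi+\Delta_2\xi'+\Delta_3$, where $\xi'$ is a Gaussian coordinate orthogonal to $\tilde v$ and $\sum_i\Delta_i^2=\|w-v\|^2$. Consider the event
$$\theta+1/\theta\le\xi\le\theta+2/\theta,\qquad|\xi'|\le1 .$$
By (3) and (4), it has probability at least $cp$. Both neurons are active on it. In case (ii), this is because $v^\top x\ge1/\theta$ while $|(w-v)^\top x|\le2\theta r_0<1/\theta$.

Conditionally on this event, $\xi$ and $\xi'$ are independent. The variable $\xi$ has mean $\bar\xi\le2\theta$ and variance at least $c/\theta^2$, since its density varies by a bounded factor on the interval. The variable $\xi'$ has mean zero and variance at least $c$. Hence the conditional mean of $r^2$ is at least
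$$(\Delta_1\bar\xi+\Delta_3)^2+c\Delta_1^2/\theta^2+c\Delta_2^2\ \ge\ c\,\|w-v\|^2/\theta^4 .\qquad∎$$

## B Proofs from Section 3

### B.1 Proof of Theorem 3.2

A sample in batch $t$ is a hit if $w_{t-1}^\top x>0$ and $y>0$. Let $N_t$ be the number of hits in the first $t$ batches. We first show that correlation requires many hits.

**Lemma B.1.** *With probability at least $1-1/d$, every $t\le T$ satisfies $\rho(w_t)^2\le CL(N_t+1)/d$.*

*Proof.* Condition on $w_0$ and on all the inputs, so that only $\tilde v$ is random. For a set $I$ of sample indices, let $w_t^I$ be the iterates of (1) when the labels outside $I$ are replaced by zero.

If $I$ is the set of hits in the first $t$ batches, then $w_t^I=w_t$. This follows by induction over the batches, since a sample outside $I$ either has label zero or is inactive.

Now fix $t$ and a set $I$ of size $k\le d/2$. Let $P$ be the projection on the span of $\{\tilde x_i:i\in I\}$. The vector $u=u(w_t^I)$ is a function of $P\tilde v$, and
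$$|u^\top\tilde v|\le\|P\tilde v\|+|u^\top(\tilde v-P\tilde v)| .$$
Given $P\tilde v$, the vector $\tilde v-P\tilde v$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d/2$.

A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^m$ deviates from its mean by more than $\delta$ with probability at most $2e^{-cm\delta^2}$ [18, Theorem 5.1.4]. Applying this to both terms gives
$$\Pr\big[|u^\top\tilde v|>\sqrt{k/d}+2\delta\big]\le4e^{-cd\delta^2}.$$
Choose $\delta^2=CL(k+1)/d$, so that the right side is at most $e^{-4(k+1)L}$. There are at most $2n^{k+1}$ pairs $(t,I)$ with $|I|=k$. The total failure probability is therefore at most $\sum_{k\ge0}2e^{-3(k+1)L}\le1/d$. When $N_t>d/2$ the claim is trivial. ∎

We next analyze one step from $w=w_{t-1}$ to $w^+=w_t$. Write
$$a=\|\tilde w\|,\qquad u=u(w),\qquad z=u^\top\tilde x,\qquad\gamma=\eta_t/B .$$
Then $w^+=w+\gamma\sum_ir_ix_i$, and Assumption 3.1 gives $\gamma\le1/d$ and $\gamma B\le1$. Recall that $\Phi(w)=a/(2Z)-b$. The next lemma is deterministic.

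**Lemma B.2.** *Let $W=\sum_i|r_i|$, and let $h$ be the number of hits in the batch with $|z_i|\le Z$. Suppose that:*

1. *$|z_i|\le Z$ for all $i$.*
2. *The component of $\sum_ir_i\tilde x_i$ orthogonal to $u$ has squared norm at least $\frac d2\sum_ir_i^2$.*
3. *$h\le d/(2304Z^2)$.*

*Then*
$$\Phi(w^+)-\Phi(w)\ge\frac{\gamma W}4-\frac{4096\,aZh}{d}.$$

*Proof.* Let $W_+=\sum_i(r_i)_+$ and $a^+=\|\tilde w^+\|$. We have $a^+\ge u^\top\tilde w^+\ge a-\gamma ZW$, and the bias changes by $\gamma(2W_+-W)$. Hence
$$\Phi(w^+)-\Phi(w)\ge\gamma W/2-2\gamma W_+ . \tag{8}$$
This proves the lemma if $W_+\le W/8$. It also proves it if $\gamma W\le2048\,aZh/d$, since the right side of (8) is at least $\gamma W/4-2\gamma W$.

Suppose that neither condition holds. Every sample with $r_i>0$ is a hit, so $h\ge1$ and $\sum_ir_i^2\ge W_+^2/h\ge W^2/(64h)$. By items 1 and 2,
$$(a^+)^2\ge a^2-2aZ\gamma W+\frac{d\,\gamma^2W^2}{128h}.$$
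One half of the last term is at least $8aZ\gamma W$, because $\gamma W>2048\,aZh/d$. The other half is at least $9Z^2\gamma^2W^2$, by item 3. Thus $a^+\ge a+3Z\gamma W$. The bias grows by at most $\gamma W$, so $\Phi$ grows by at least $\gamma W/2$. ∎

We measure $\Phi$ on a clipped logarithmic scale. With $K$ from Lemma A.3, define
$$H(s)=\int_0^s\frac{\mathbb 1(|s'|\le5K)}{p+|s'|}\,ds' .$$
This function is non-decreasing, and $|H|\le CL$. The following lemma charges every hit to an expected increase of $H(\Phi)$.

**Lemma B.3.** *Suppose that $|\rho(w)|\le Z^{-2}$. Then $\mathbb E[N_t-N_{t-1}\mid\mathcal F_{t-1}]\le CpB$. If moreover $\|w\|\le K$ and $d\ge C_1L^2(1+p/\gamma)$ for a sufficiently large absolute constant $C_1$, then*
$$\mathbb E\big[H(\Phi(w^+))-H(\Phi(w))\mid\mathcal F_{t-1}\big]\ \ge\ \frac{c\,\mathbb E[N_t-N_{t-1}\mid\mathcal F_{t-1}]}{L(1+p/\gamma)}-\frac Cn .$$

*Proof.* All probabilities are conditional on $\mathcal F_{t-1}$. We write $\rho=\rho(w)$ and $\Phi=\Phi(w)$.

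**Step 1: the labels.** For $\delta\ge0$,
$$\Pr[y>\delta\mid z]=Q\Big(\frac{\theta+\delta-\rho z}{\sqrt{1-\rho^2}}\Big).$$
If $|z|\le Z$ and $\delta\le1/Z$, the argument is within $3/Z\le3/(1+\theta)$ of $\theta$. By (4), for $|z|\le Z$ we get
$$\Pr[y>0\mid z]\le Cp,\qquad\Pr[y>1/Z\mid z]\ge cp,\qquad\Pr[y=0\mid z]\ge\tfrac12. \tag{9}$$
Hence
$$\mathbb E[N_t-N_{t-1}]\le CBpq+B\iota, \tag{10}$$
which proves the first claim.

If $q\le Q(Z-1)\le e^{-8L}$, the expected number of active samples in the batch is at most $\iota$. The second claim then follows from $|H|\le CL$. Assume from now on that $q>Q(Z-1)$.

**Step 2: three kinds of samples.** Let $s=(-b/a)_+$, with $s=0$ if $a=0$, and let $\omega=a/Z+b_+$. Our assumption on $q$ gives $s<Z-1$ and $\omega>0$. It follows that
$$|\Phi|\le2Z^2\omega,\qquad\text{and}\qquad f\le Z^2\omega\ \text{ whenever }|z|\le Z. \tag{11}$$
For $z\in[s+1/Z,\ s+1]$ we have $|z|\le Z$ and $f\ge\omega$. By (3) and (4), this interval has probability at least $cQ(s)\ge cq/2$.

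Among the samples with $|z|\le Z$, we count three kinds. Their probabilities are bounded using (9).

- Let $k$ count the samples with $f\ge\omega$ and $y=0$. This kind has probability $\pi_0\ge cq$.
- Let $h$ count the hits. This kind has probability $\pi_1\le Cpq$.
- Let $h'$ count the hits with $y>1/Z$. This kind has probability $\pi_2\ge cpq$.

Call the batch *regular* if items 1 and 2 of Lemma B.2 hold and $h\le h_{\max}:=C(pB+L)$. Since $B\le1/\gamma$, the assumption on $d$ implies that a regular batch also satisfies item 3.

The batch is regular with probability at least $1-\iota$. Indeed, item 1 fails with probability at most $2BQ(Z)$, and a Chernoff bound controls $h$. For item 2, condition on the projections of the inputs on a plane containing $u$ and $\tilde v$. These determine the $r_i$. The component of $\sum_ir_i\tilde x_i$ orthogonal to the plane then has squared norm distributed as $\chi^2_{d-2}\sum_ir_i^2$. So item 2 fails with probability at most $e^{-cd}$.

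**Step 3: gains dominate losses.** Since $a\le Z\omega$, on a regular batch we have $\Phi(w^+)\ge\Phi+X-Y$, where
$$X=\gamma W/4,\qquad Y=4096\,Z^2\omega h/d .$$
Let $D=p+|\Phi|$ and $g(\delta)=\min\{1,\delta/D\}$. We claim that
$$H(\Phi+X-Y)-H(\Phi)\ \ge\ \tfrac14g(X)-CL\,g(Y)\,\mathbb 1(2Y>X). \tag{12}$$

Since $|\Phi|\le2K$, we have $H'\ge1/(2D)$ on $[\Phi,\Phi+D]$. This proves (12) when $2Y\le X$.

When $2Y>X$ we have $g(X)\le2g(Y)$, so it suffices to show $H(\Phi)-H(\Phi-Y)\le CLg(Y)$. For $Y\le D/2$ this holds because $H'\le2/D$ on $[\Phi-D/2,\Phi]$. For $Y>D/2$ it holds because $|H|\le CL$.

We now bound the expectation of the negative term in (12). Let $X_0=\gamma\omega/4$, so that $X\ge kX_0$. If $2Y>X$, then $h\ge1$, and hence $Y\ge X_0$ because $\gamma\le1/d$. Thus $3Y\ge(k+1)X_0$. As $g$ is non-decreasing and $g(\delta)/\delta$ is non-increasing,
$$g(Y)\,\mathbb 1(2Y>X)\le3Y\,\frac{g((k+1)X_0)}{(k+1)X_0}\le\frac{CL}{\gamma d}\cdot h\,\frac{g((k+1)X_0)}{k+1}.$$

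Let $k'\sim\mathrm{Bin}(B-1,\pi_0)$. The first two kinds of samples are disjoint, so every function $\psi$ satisfies
$$\mathbb E[h\,\psi(k+1)]=B\pi_1\,\mathbb E\psi(k'+1),\qquad\mathbb E[k\,\psi(k)]=B\pi_0\,\mathbb E\psi(k'+1).$$
Taking $\psi(i)=g(iX_0)/i$ for $i\ge1$, we obtain
$$\mathbb E\big[g(Y)\mathbb 1(2Y>X)\big]\le\frac{CL}{\gamma d}\cdot\frac{\pi_1}{\pi_0}\,\mathbb Eg(kX_0)\le\frac{CLp}{\gamma d}\,\mathbb Eg(X).$$
We have $L^2p/(\gamma d)\le1/C_1$. Taking expectations in (12) and accounting for irregular batches gives
$$\mathbb E\big[H(\Phi(w^+))-H(\Phi)\big]\ge\tfrac18\mathbb Eg(X)-CL\iota. \tag{13}$$

**Step 4: the size of the gain.** We split into two cases.

*Case I: $\omega\ge p/Z^2$.* By (11), $D\le3Z^2\omega$. Since $\gamma k\le1$, we get $g(X)\ge\gamma k/(12Z^2)$. Hence $\mathbb Eg(X)\ge c\gamma Bq/L$.

*Case II: $\omega<p/Z^2$.* By (11), $D\le3p$, and $f\le p$ whenever $|z|\le Z$. Also $p\le\gamma d/(C_1L^2)\le1/(2Z)$. Each sample counted by $h'$ therefore has $r\ge1/(2Z)$. On a regular batch $h'\le h_{\max}$, so
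$$g(X)\ge\min\Big\{1,\frac{\gamma h'}{24Zp}\Big\}\ge h'\min\Big\{\frac1{h_{\max}},\frac{\gamma}{24Zp}\Big\}\ge\frac{c\,h'}{L(1+p/\gamma)} .$$

In both cases,
$$\mathbb Eg(X)\ge\frac{cBpq}{L(1+p/\gamma)}-B\iota .$$
Combining this with (10), (13) and $(L+B)\iota\le2/n$ proves the lemma. ∎

*Proof of Theorem 3.2.* We may assume that $d\ge CL^5(1+pB/\eta)$ for a large $C$, since otherwise there is nothing to prove.

Let $\tau$ be the first $t\le T$ with $|\rho(w_t)|>Z^{-2}$ or $\|w_t\|>K$, and let $\tau=T$ if there is none. For the steps $t\le\tau$, apply the first part of Lemma B.3 when $t\le t_0$, and the second part when $t>t_0$. The increments of $H$ telescope and $|H|\le CL$, so
$$\mathbb EN_\tau\le CpBt_0+CL^2(1+pB/\eta).$$

Suppose that $|\rho(w_t)|>1/L$ for some $t\le T$. By (7) and Lemma B.1, outside an event of probability $C/d$ this implies $|\rho(w_\tau)|>Z^{-2}$ and hence $N_\tau+1\ge cd/L^3$. Markov's inequality gives the stated probability. The bound on the loss is Lemma A.1(a). ∎

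### B.2 Proof of Theorem 3.4

We may assume that $\ell$ is larger than any given absolute constant. Take $n=d/p^2$, so that $2\ell\le L\le3\ell$, and let $t_0=d/(pB\ell^6)$. Let $t_1$ be the largest $t\in\{0,\dots,T\}$ such that
$$t\le t_0\qquad\text{or}\qquad\eta_t\ge t^j/t_0^{j+1}.$$

**Up to time $t_1$.** For $t_0<t\le t_1$, the degree condition gives
$$\eta_t\ge\eta_{t_1}(t/t_1)^j\ge t^j/t_0^{j+1}\ge1/t_0 .$$
Apply Theorem 3.2 with horizon $t_1$ and $\eta=1/t_0$. It shows that the event
$$E=\{|\rho(w_t)|\le1/L\text{ for all }t\le t_1\}$$
has probability at least $1-C/\ell$, and that on $E$ the loss exceeds $F(0)/2$ up to time $t_1$.

Write $\alpha_t=\tilde v^\top\tilde w_t$. By (7) and $\theta^2\le2\ell$,
$$\mathbb E[\alpha_{t_1}^2\mathbb 1_E]\le C\theta^2/L^2\le C/\ell .$$

**After time $t_1$.** For $t\ge t_1$ let $\kappa_t=p(S_t-S_{t_1})$. By the choice of $t_1$ and the bound on $BT$,
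$$\kappa_t\le p\,(T/t_0)^{j+1}\le1/\ell .$$

Gaussian integration by parts gives $\mathbb E[f\xi]=q\,\tilde v^\top\tilde w$ and $\mathbb E[y\xi]=p$. Since $y\xi\ge0$, we get
$$\alpha_t\le(1-\eta_tq)\,\alpha_{t-1}+\eta_tp+\zeta_t,$$
where $q$ is evaluated at $w_{t-1}$ and $\zeta_t=\alpha_t-\mathbb E[\alpha_t\mid\mathcal F_{t-1}]$. By Lemma A.2, the bound $\eta_t/B\le1/d$, and (7),
$$\sum_{t\le T}\mathbb E\zeta_t^2\le\sum_{t\le T}\frac{\eta_t}{d}\,\mathbb E\big[CL\,R(w_{t-1})+\iota\|w_{t-1}-v\|^2\big]\le\frac{CL\theta^2}{d}\le\frac C\ell .$$

For $t>t_1$ we have
$$\big((1-\eta_tq)\alpha_{t-1}+\eta_tp-\kappa_t\big)_+\le(\alpha_{t-1}-\kappa_{t-1})_+ .$$
This is clear if $\alpha_{t-1}\ge0$, and otherwise the left side is zero.

Let $U_t=\mathbb 1_E\,(\alpha_t-\kappa_t)_+^2$. The function $s\mapsto s_+^2$ has a $2$-Lipschitz derivative, so
$$\mathbb E[U_t\mid\mathcal F_{t-1}]\le U_{t-1}+\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}].$$
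By Lemma A.1(b), $F(w_t)\le F(0)/2$ requires $\alpha_t\ge c_0$ for an absolute constant $c_0>0$. On $E$ this forces $U_t\ge c_0^2/4$. By (5), started at time $t_1$, this happens for some $t\le T$ with probability at most $C/\ell$. ∎

## C Proofs from Section 4

Define the convex surrogate and its gradient by
$$\Psi(w)=F(0)+\tfrac12\mathbb Ef^2-\mathbb E[y\,w^\top x],\qquad G(w)=\mathbb E[(f-y)x].$$
The map $G$ is $1$-Lipschitz. If $w^\top x>0$ whenever $y>0$, then $\Psi(w)=F(w)$ and $G(w)=\nabla F(w)$. Let $\mathbf e=(0,1)\in\mathbb R^{d+1}$ be the bias direction.

### C.1 Proof of Proposition 4.1

We show by induction that
$$\bar w_t=a_tv+m_t\mathbf e,\qquad0\le a_t\le1,\quad m_t>0 .$$
This holds at $t=0$ with $a_0=0$ and $m_0=\mathbb Ey$.

At a point $w=av+m\mathbf e$ of this form, every input with $y>0$ has $w^\top x\ge m$. Hence $\nabla F(w)=G(w)$ and $q\ge p$. By symmetry, a step of size $\eta$ stays in the span of $v$ and $\mathbf e$, and the new coefficients are
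$$a^+=a+\eta(p-aq),\qquad m^+=m+\eta\,\mathbb E[(y-f)(1+\theta\xi)].$$
The first formula gives $0\le a^+\le a+\eta p(1-a)\le1$.

For the second, note that $0\le f-ay\le m\,\mathbb 1(f>0)$ and $\mathbb E[y(1+\theta\xi)]\ge\theta p$. Therefore
$$m^+\ge m+\eta\big((1-a)\theta p-J\big),\qquad J:=m\,\mathbb E\big[(1+\theta\xi)_+\mathbb 1(f>0)\big]\le2\theta m. \tag{14}$$
In particular $m^+\ge m/2$, which completes the induction.

By the first claim of Lemma A.3 and by Lemma A.4(i),
$$\|\bar w_t-v\|^2\le(1-2\nu\eta_t)\|\bar w_{t-1}-v\|^2 .$$
Hence $\|\bar w_t-v\|\le e^{-\nu S_t}\|w_0-v\|$. ∎

We record two consequences. First, gradient descent decreases the $1$-smooth function $\Psi$, so $F(\bar w_t)\le F(w_0)\le p$. Second, $\|v\|\ge2$ and $\|w_0\|\le p$, so
$$\|\bar w_t\|\ge\|v\|(1-e^{-\nu S_t})-p\ge\min\{1,\nu S_t\}-p. \tag{15}$$

### C.2 Proof of Theorem 4.2

For large $C_*$, condition (2) implies the step size conditions of Lemma A.3 and Proposition 4.1. Let $\bar w_t$ be gradient descent with the same step sizes.

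Let $\epsilon=r_0/L$. Let $t^*$ be the first $t\le T$ with $\|\bar w_t-v\|\le\epsilon$, and let $t^*=T$ if there is none. Applying Proposition 4.1 at time $t^*-1$ shows that there is $A=L^C$ with
$$e^{\nu S_t}\le A\qquad\text{and}\qquad p(1+S_t)\le A\qquad\text{for all }t\le t^*. \tag{16}$$

**Lemma C.1.** *Let $\mu=c\,\epsilon/(\theta^6A)$ for a sufficiently small $c$. Then $m_t\ge\mu p(1+S_t)$ for all $t\le t^*$.*

*Proof.* The claim holds at $t=0$, since $\mathbb Ey\ge cp/\theta$. Suppose that it holds at some $t<t^*$. Write $a,m,S$ for the values at time $t$, and let $\eta=\eta_{t+1}\le1$.

If $m\ge4\mu p(1+S)$, then $m^+\ge m/2\ge\mu p(1+S+\eta)$.

Otherwise $m<4\mu p(1+S)\le4\mu A\le\epsilon/2$. Since $\epsilon<\|\bar w_t-v\|\le2\theta(1-a)+m$, we get $(1-a)\theta\ge\epsilon/4$. It suffices to show that $J\le\epsilon p/8$, because then (14) gives $m^+\ge m+\eta\mu p$.

*Case I: $m\le a/\theta$.* Here $f>0$ implies $\xi>\theta-1/\theta$. By (4),
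$$J\le m\big(Q(\theta-1/\theta)+\theta\varphi(\theta-1/\theta)\big)\le C\theta^2pm\le C\theta^2\mu Ap\le\epsilon p/8 .$$

*Case II: $m>a/\theta$.* Here
$$\|\bar w_t\|\le3\theta^2m\le12\theta^2\mu p(1+S)\le\min\Big\{\frac12,\ \frac{\nu(1+S)}2\Big\}.$$
Comparing with (15) gives $\nu S\le p+\nu(1+S)/2$, so $1+S\le C\theta^4$. Hence
$$J\le2\theta m\le C\theta^5\mu p\le\epsilon p/8 .\qquad∎$$

*Proof of Theorem 4.2.* Let $\hat w_t$ be the iterates of (1) with the indicator removed, using the same initialization and the same samples. This is SGD on $\Psi$. Let $\Delta_t=\hat w_t-\bar w_t$.

**The surrogate iterates follow gradient descent.** Let $\hat f$ and $\bar f$ be the predictions of $\hat w_{t-1}$ and $\bar w_{t-1}$, and let $R'=\mathbb E(\hat f-\bar f)^2$. As in Lemma A.3,
$$\big\|\Delta_{t-1}-\eta_t\big(G(\hat w_{t-1})-G(\bar w_{t-1})\big)\big\|^2\le\|\Delta_{t-1}\|^2-(2\eta_t-\eta_t^2)R' .$$
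Apply Lemma A.2 to $\hat f-\bar f$ and to $\bar f-y$. The conditional variance of the step is at most
$$\frac{2\eta_t^2}B\Big(2dR'+\iota\|\Delta_{t-1}\|^2+4dF(\bar w_{t-1})+\iota\|\bar w_{t-1}-v\|^2\Big).$$
When we add the two bounds, the coefficient of $R'$ is non-positive, because (2) gives $\eta_t(1+4d/B)\le5\lambda\le2$. Using $F(\bar w_{t-1})\le p$ and $\|\bar w_{t-1}-v\|\le3\theta$, we get
$$\mathbb E\big[\|\Delta_t\|^2\mid\mathcal F_{t-1}\big]\le(1+\iota)\|\Delta_{t-1}\|^2+C\eta_t^2\,dp/B .$$

Let $U_t=\|\Delta_t\|^2/(1+S_t)^2$. By the last term in (2),
$$\mathbb E[U_t\mid\mathcal F_{t-1}]\le(1+\iota)U_{t-1}+C\lambda p^2\frac{\eta_t}{1+S_t}.$$
We have $U_0=0$ and $\sum_t\eta_t/(1+S_t)\le\log(1+S_T)\le L$. By (5),
$$\|\Delta_t\|\le\frac{\mu p(1+S_t)}{2Z}\qquad\text{for all }t\le T, \tag{17}$$
except with probability $C\lambda L^2/\mu^2$. Since $\mu\ge L^{-C}$, this probability is at most $1/L$ when $C_*$ is large.

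**SGD coincides with the surrogate iterates.** Except with probability $2nQ(Z-1)\le1/L$, every sample satisfies $|\Delta_{t-1}^\top x_{t,i}|\le Z\|\Delta_{t-1}\|$. Assume this and (17). By Lemma C.1, every positively labeled sample in a batch $t\le t^*$ has
$$\hat w_{t-1}^\top x_{t,i}\ge m_{t-1}-Z\|\Delta_{t-1}\|>0 .$$
The indicator in (1) equals $1$ for these samples, and it has no effect for samples with label zero. By induction, $w_t=\hat w_t$ for all $t\le t^*$. In particular, $\|w_{t^*}-\bar w_{t^*}\|\le\mu A\le\epsilon$.

If $t^*=T$, then $\|w_T-v\|\le4\theta$, and the theorem follows from (16).

**Local convergence.** Otherwise $\|w_{t^*}-v\|\le2\epsilon$. Since $d\ge C_*L$, we have $\iota\le\nu$. By (6) and Lemma A.4(ii), whenever $\|w_{t-1}-v\|\le r_0$,
$$\mathbb E\big[\|w_t-v\|^2\mid\mathcal F_{t-1}\big]\le(1-\nu\eta_t)\|w_{t-1}-v\|^2 .$$
Consider the process $e^{\nu(S_t-S_{t^*})}\|w_t-v\|^2$ for $t\ge t^*$, stopped when $\|w_t-v\|$ first exceeds $r_0$. It is a non-negative supermartingale. It therefore stays below $r_0^2$, except with probability $4\epsilon^2/r_0^2=4/L^2$. In that case it is never stopped, and (16) gives $\|w_T-v\|^2\le Ae^{-\nu S_T}$. ∎

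### C.3 Proof of Corollary 4.3

The lower bound for degree $j$ is Theorem 3.4. The lower bound $\tilde\Omega(d/p)$ for all schedules is Theorem 3.2 with $t_0=T$ and $\eta=1$.

For the upper bound, let $n=(d/p)^3$, so that $L=4\log(d/p)$. Set
$$t_0=\frac{(j+1)d}{\lambda pB},\qquad\eta_t=\frac1{t_0}\min\Big\{\Big(\frac t{t_0}\Big)^j,\ \frac1p\Big\},\qquad T=\big\lceil(j+1)L^4\,t_0\,p^{-1/(j+1)}\big\rceil .$$
Then $BT=\tilde O(d/p^{1+1/(j+1)})$, which is at most $n$ for large $d$.

This schedule has degree $j$, so
$$S_t\ge\eta_t\sum_{i\le t}(i/t)^j\ge\frac{t\,\eta_t}{j+1}. \tag{18}$$

We check condition (2). For every $t$ we have $\eta_t\le1/(pt_0)\le\lambda B/d\le\lambda$. For $t\le t_0$ we have $\eta_t\le1/t_0\le\lambda pB/d$. For $t>t_0$, inequality (18) gives $\eta_t\le(j+1)S_t/t_0=\lambda pBS_t/d$.

By (18) we also have $S_T\ge L^4/p$. Theorem 4.2 and $\theta^4\le4L^2$ now show that, for large $d$, with probability at least $1-C/L$,
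$$F(w_T)\le\tfrac12\|w_T-v\|^2\le L^Ce^{-cL^2}\le F(0)/2 .$$
Taking $j=\log(1/p)$ gives the bound $\tilde O(d/p)$. ∎
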